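\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\sargmax}{sargmax}
\DeclareMathOperator{\largmax}{largmax}
\newcommand{\p}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:} }

\begin{document}
\title{\textsc{A Short Proof of the Continuous Mapping Theorem for the
Smallest Argmax Functional}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Seijo and Sen on the weak
convergence of the smallest and largest maximizers of objective functions that
are piecewise constant in one coordinate and continuous in the others. The
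deterministic part is obtained by evaluating each objective function at a
single maximizing point, and the stochastic part then follows from the
portmanteau theorem. Nothing is needed from the theory of the Skorohod space
beyond the definition of its metric. The argument uses fewer assumptions than
the original one and also covers several change-points.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}

The limit law of an M-estimator is usually read off from the limit of its
rescaled objective function. The argmax continuous mapping theorem (Theorem
3.2.2 of \citet{vw}) justifies this step when the limiting process has only one
maximizer. In change-point problems it has many. For instance, if the model
\[
Y=\alpha\mathbf{1}_{Z\le\zeta}+\beta\mathbf{1}_{Z>\zeta}+\epsilon
\]
is fitted by least squares, the criterion does not change while $\zeta$ moves
between two consecutive observed values of $Z$. Its limit is a compound Poisson
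process in that coordinate, and is maximized on a whole interval.

For limits with several maximizers, \citet{fe04,fe15} and \citet{fr} obtain
upper and lower bounds on the asymptotic probabilities. An exact limit law
requires more information, which can be supplied by the \emph{pure jump
processes} that count the jumps of the objective functions. This was done in
dimension one in Lemma 3.1 of \citet{lbm}, and in the setting of the regression
model above in \citet{ssboot}; see also Section 14.5.1 of \citet{kos}. The
general result is due to \citet{ss}, whose Theorem 3.1 is its deterministic
form and whose Theorem 3.2 is its stochastic form. Recent accounts, such as
\citet{fr} and \citet{ad}, refer to that paper for the result, and we know of
no other proof in this generality.

The proof in \citet{ss} has several layers. A partition lemma of \citet{neu}
gives an equicontinuity property. This is used to show that the Skorohod metric
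is equivalent to a second metric, which deforms only the first coordinate. Next,
all the jumps are located, the objective functions are shown to converge
uniformly on each flat stretch, and the maxima over the stretches are compared.
The one-dimensional case is quoted from \citet{lbm}. Finally, the stochastic
form is deduced from Skorohod's representation theorem and an approximation
lemma of \citet{pr}.

Our goal is to prove both theorems directly. We regard a maximizer as a pair,
called a \emph{peak}, made of a flat stretch and a value of the continuous
coordinates. The limit has many maximizers but only one peak. By compactness, it
is then enough to show that a limit of peaks is a peak, and this takes one
evaluation of each objective function; see (\ref{key}) below. The remaining
stretches are never examined and no second metric is needed. All dimensions are
treated at once, and the only theorem we quote is the portmanteau theorem.

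The ingredients are familiar, and our contribution is the way they are combined.
Following maximizers along a subsequence is the usual proof of the maximum
theorem of \citet{berge}; \citet{fe15} establishes the corresponding
semicontinuity in the Skorohod space. The integer values of the pure jump
functions and the midpoints of the stretches are both used in \citet{ss}. Testing
weak convergence on closed sets is the method of Theorem 3.2.2 in \citet{vw},
and is also used by \citet{fr}.

Section \ref{s2} contains the definitions. In Section \ref{s3} we prove the two
theorems and check that they contain those of \citet{ss}. The proof is complete
at that point. Section \ref{s4} discusses the assumptions through examples, and
Section \ref{s5} treats compound Poisson limits and several change-points.

\section{Step functions in the Skorohod space}\label{s2}

\subsection{Definition and basic properties}

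Let $K=K_1\times K_2\subset\mathbb{R}\times\mathbb{R}^{d-1}$ be a product of $d$
nondegenerate closed intervals, possibly unbounded. When $d=1$, $K_2$ is a
single point.

The \emph{stretches} of a c\`adl\`ag function $\gamma:K_1\to\mathbb{Z}$ are the
maximal intervals on which it is constant. They partition $K_1$, and a compact
interval meets finitely many of them. By right-continuity, the only stretch that
can be a single point is $\{\max K_1\}$.

\begin{defn}[Step Pairs and Peaks]\label{d1}
A step pair $(\psi,\gamma)$ on $K$ consists of a c\`adl\`ag function
$\gamma:K_1\to\mathbb{Z}$ and a function $\psi:K\to\mathbb{R}$ such that, for
every stretch $I$ of $\gamma$,
\[
\psi(t,\xi)=V_I(\xi),\qquad t\in I,\ \xi\in K_2,
\]
with $V_I$ continuous. A peak of $(\psi,\gamma)$ is a pair $(I,\xi)$, where $I$
is a stretch and $\xi\in K_2$, such that $V_I(\xi)=\sup_K\psi$.
\end{defn}

\subsection{The Skorohod topology}

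A quadrant at $x\in K$ is a set of the form $\{y\in K: y^i<x^i \text{ for }
i\in S,\ y^i\ge x^i \text{ for } i\notin S\}$. For compact $K$, the space
$\mathcal{D}_K$ consists of the functions $f$ that have a limit at every $x$
along each nonempty quadrant, the limit for $S=\emptyset$ being $f(x)$. Let
$\Lambda_K$ be the set of maps $\lambda:K\to K$ that act on the $i$-th
coordinate by an increasing homeomorphism $\lambda^i$ of the $i$-th side of
$K$. The Skorohod metric, as in \citet{neu} and \citet{ss}, is
\[
d_K(f,g)=\inf_{\lambda\in\Lambda_K}\Big\{\ell(\lambda)+\sup_K|f-g\circ\lambda|\Big\},
\qquad
\ell(\lambda)=\max_i\sup_{s\ne t}\Big|\log\frac{\lambda^i(t)-\lambda^i(s)}{t-s}\Big|.
\]
On a side $[a,b]$ we have $\lambda^i(a)=a$, and so
$|\lambda^i(t)-t|\le(b-a)(e^{\ell(\lambda)}-1)$. Thus, if $f_n\to f_0$ in
$\mathcal{D}_K$, there are $\lambda_n\in\Lambda_K$ with
\begin{equation}\label{sk}
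\sup_{x\in K}|\lambda_n(x)-x|\to0
\qquad\text{and}\qquad
\sup_K|f_n-f_0\circ\lambda_n|\to0.
\end{equation}

\subsection{The sargmax functional}

Following \citet{ss}, we call $x\in K$ a \emph{maximizer} of $\psi$ if one of
the quadrant limits of $\psi$ at $x$ equals $\sup_K\psi$. The first and last
maximizers in the lexicographic order are $\sargmax\psi$ and $\largmax\psi$.
When both exist we write
\[
\phi(\psi):=(\sargmax\psi,\largmax\psi)\in\mathbb{R}^{2d}.
\]
For a step pair, the quadrant limits at $(t,\xi)$ are the numbers $V_I(\xi)$
with $t$ in the closure $\overline{I}$. Hence the set of maximizers is a union
of segments,
\begin{equation}\label{seg}
\bigcup_{(I,\xi)\text{ a peak}}\overline{I}\times\{\xi\}.
\end{equation}
If $K$ is compact there are finitely many $V_I$, each continuous on a compact
set, so (\ref{seg}) is nonempty and compact. Then $\phi(\psi)$ exists, as one
sees by optimizing the coordinates in turn. Moreover,
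$\sargmax\psi=(\inf I,\xi)$ and $\largmax\psi=(\sup I',\xi')$ for some peaks
$(I,\xi)$ and $(I',\xi')$.

The next lemma will let us pass from $K$ to a compact rectangle.

\begin{lemma}\label{l1}
Let $(\psi,\gamma)$ be a step pair on $K$ with $\phi(\psi)\in(-C,C)^{2d}$, and
let $B=B_1\times B_2:=K\cap[-C,C]^d$. Then $\phi(\psi|_B)=\phi(\psi)$. If
$(\psi,\gamma)$ has exactly one peak, so does the step pair
$(\psi|_B,\gamma|_{B_1})$.
\end{lemma}

\begin{proof}
By (\ref{seg}), a maximizer lying in $(-C,C)^d$ is in the closure of
$(I\cap B_1)\times\{\xi\}$ for some peak $(I,\xi)$ with $\xi\in B_2$. Hence
$\sup_B\psi=\sup_K\psi$, and $\sargmax\psi$ and $\largmax\psi$ are maximizers of
$\psi|_B$. Since the suprema agree, every peak of the restricted pair is
$(I\cap B_1,\xi)$ for some peak $(I,\xi)$ of the original pair. So the
restriction creates no additional peaks or maximizers.
\end{proof}

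\section{The continuous mapping theorem for the sargmax functional}\label{s3}

We begin with the deterministic statement.

\begin{thm}\label{t1}
Let $K$ be compact and let $(\psi_n,\gamma_n)$, $n\ge0$, be step pairs on $K$
with $(\psi_n,\gamma_n)\to(\psi_0,\gamma_0)$ in
$\mathcal{D}_K\times\mathcal{D}_{K_1}$. If $(\psi_0,\gamma_0)$ has exactly one
peak, then $\phi(\psi_n)\to\phi(\psi_0)$.
\end{thm}

\begin{proof}
Apply (\ref{sk}) to $(\psi_n)$ and to $(\gamma_n)$, and call the resulting maps
$\lambda_n(t,\xi)=(\tau_n(t),\rho_n(\xi))$ and $\mu_n(t)$, respectively. Since
$\lambda_n$ is onto, $\sup_K\psi_n\to\sup_K\psi_0$. Since the $\gamma_n$ take
integer values, $\gamma_n=\gamma_0\circ\mu_n$ for large $n$, and then $\mu_n$
maps each stretch of $\gamma_n$ onto a stretch of $\gamma_0$.

For each $n\ge0$ let $(I_n,\xi_n)$ be any peak of $(\psi_n,\gamma_n)$. As
$\gamma_0$ has finitely many stretches and $K_2$ is compact, every subsequence
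has a further subsequence along which $\mu_n(I_n)$ is a fixed stretch $I$ of
$\gamma_0$ and $\xi_n$ tends to some $\xi$. Let $t$ be the midpoint of $I$. For
large $n$, both $\mu_n(t)$ and $\tau_n(t)$ belong to $I$: they tend to $t$, and
they equal $t$ if $I=\{\max K_1\}$. In particular $t\in I_n$. Along the further
subsequence we therefore have
\begin{equation}\label{key}
\sup_K\psi_n=\psi_n(t,\xi_n)
=\psi_0\big(\tau_n(t),\rho_n(\xi_n)\big)+o(1)
=\psi_0\big(t,\rho_n(\xi_n)\big)+o(1)\longrightarrow\psi_0(t,\xi).
\end{equation}
So $(I,\xi)$ is a peak of $(\psi_0,\gamma_0)$, and must be $(I_0,\xi_0)$. Because
$\mu_n$ tends uniformly to the identity and the first subsequence was arbitrary,
\[
(\inf I_n,\ \sup I_n,\ \xi_n)\longrightarrow(\inf I_0,\ \sup I_0,\ \xi_0)
\]
along the whole sequence. Now apply this to the peaks that give
$\sargmax\psi_n$, and to those that give $\largmax\psi_n$.
\end{proof}

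We turn to random step pairs, writing $\rightsquigarrow$ for weak convergence.
The portmanteau theorem (Theorem 2.1 of \citet{bi}) says that random elements of
a metric space satisfy $X_n\rightsquigarrow X_0$ if and only if
$\limsup_n\p{X_n\in F}\le\p{X_0\in F}$ for every closed set $F$.

\begin{thm}\label{t2}
Let $(\Psi_n,\Gamma_n)$, $n\ge0$, be random step pairs on a closed rectangle
$K$. Suppose that, almost surely, $\phi_n:=\phi(\Psi_n)$ exists for every
$n\ge 0$ and $(\Psi_0,\Gamma_0)$ has exactly one peak. Assume that
\begin{enumerate}[(i)]
\item $(\Psi_n,\Gamma_n)\rightsquigarrow(\Psi_0,\Gamma_0)$ in
$\mathcal{D}_B\times\mathcal{D}_{B_1}$ for every compact rectangle
$B=B_1\times B_2\subset K$;
\item $\phi_n=O_{\mathbf{P}}(1)$.
\end{enumerate}
Then $\phi_n\rightsquigarrow\phi_0$.
\end{thm}

\begin{proof}
Fix a closed set $F\subset\mathbb{R}^{2d}$ and a large $C$. Put
$U=(-C,C)^{2d}$, $B=K\cap[-C,C]^d$ and $X_n=(\Psi_n|_B,\Gamma_n|_{B_1})$. Let
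$H$ be the closure in $\mathcal{D}_B\times\mathcal{D}_{B_1}$ of the set of step
pairs $(\psi,\gamma)$ on $B$ with $\phi(\psi)\in F$. By Theorem \ref{t1}, a step
pair in $H$ that has exactly one peak satisfies $\phi(\psi)\in F$. Together with
Lemma \ref{l1}, this gives, up to null sets,
\[
\{\phi_n\in F\cap U\}\subset\{X_n\in H\}
\qquad\text{and}\qquad
\{X_0\in H,\ \phi_0\in U\}\subset\{\phi_0\in F\}.
\]
By (i) and the portmanteau theorem, $\limsup_n\p{X_n\in H}\le\p{X_0\in H}$.
Hence
\[
\limsup_{n\to\infty}\p{\phi_n\in F}\le
\p{\phi_0\in F}+\p{\phi_0\notin U}+\limsup_{n\to\infty}\p{\phi_n\notin U}.
\]
As $C\to\infty$ the last two terms tend to zero, by the existence of $\phi_0$
and by (ii). The portmanteau theorem now gives $\phi_n\rightsquigarrow\phi_0$.
\end{proof}

\rem These results contain Theorems 3.1 and 3.2 of \citet{ss}. There one is
given points $\cdots<a_{-2}<a_{-1}<0<a_1<a_2<\cdots$, the pure jump function is
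\[
\gamma(t)=\#\{k\ge1:a_k\le t\}+\#\{k\ge1:a_{-k}>t\},
\]
and $\psi(t,\cdot)$ is a continuous function $V_j$ on the $j$-th stretch,
$j\in\mathbb{Z}$. Thus $(\psi,\gamma)$ is a step pair. The limit is required to
satisfy the following two conditions:
\begin{enumerate}[(a)]
\item every $V_j$ has a unique maximizer on $K_2$;
\item in every finite set of indices, exactly one $j$ has the largest value of
$\sup_{K_2}V_j$.
\end{enumerate}
(Their Theorem 3.2 invokes this requirement by citing the formula that expresses
(b). It has to be read as including (a); see Section \ref{s4}.) By (b), applied
to sets of two indices, all peaks have the same stretch. By (a), there is then at
most one peak. There is at least one if $K$ is compact, as in their Theorem 3.1,
or if $\phi(\Psi_0)$ exists, as assumed in their Theorem 3.2. Their convergence
and boundedness hypotheses, and their conclusions, are the same as ours. We have
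not needed their assumptions that $\psi_0$ has no jump at an endpoint of $K_1$
and that $\Gamma_0$ has no fixed time of discontinuity.

\rem The measurability of $\phi_n$ is implicit in \citet{ss}, and it holds for
any stochastic process $\Psi=\Psi_n$ as above. Let $D$ be a countable dense
subset of $K$ that includes a dense subset of the face $\{\max K_1\}\times K_2$,
if there is such a face. By (\ref{seg}), the maximizers are the limits of
sequences in $D$ along which $\Psi$ tends to $m:=\sup_D\Psi$. So
$s=\sargmax\Psi$ satisfies $s^j\le c$ if and only if there is $k\in\mathbb{N}$
such that, for every $r\in\mathbb{N}$, some $q\in D$ has $|q|\le k$,
$\Psi(q)>m-1/r$, $q^j<c+1/r$ and $|q^i-s^i|<1/r$ for all $i<j$. Induction on $j$
shows that $s$ is measurable, and $\largmax\Psi$ is handled symmetrically.

\section{On the necessity of the assumptions}\label{s4}

The convergence of the pure jump processes was used only to match the stretches
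of $\gamma_n$ with those of $\gamma_0$. Section 4 of \citet{ss} shows that it
cannot be omitted.

Condition (b) alone cannot replace the uniqueness of the peak. Take
$K=[-1,1]\times[0,1]$, $\gamma_n\equiv0$ on $K_1$, $\psi_0\equiv0$ and
$\psi_n(t,\xi)=\xi/n$. There is only one stretch and $\psi_n\to\psi_0$
uniformly, but $\sargmax\psi_n=(-1,1)$ while $\sargmax\psi_0=(-1,0)$. If all the
peaks of the limit have the same stretch, as under (b), the proofs in Section
\ref{s3} still give the joint convergence of the first coordinates of $\sargmax$
and $\largmax$.

On the other hand, the peak need not be unique on every truncated rectangle. The
original proof passes through the convergence
$\phi(\Psi_n|_B)\rightsquigarrow\phi(\Psi_0|_B)$ for $B=K\cap[-C,C]^d$, which
can fail when (a) and (b) are assumed on $K$ only. To see this, let
$K=[-1,1]\times\mathbb{R}$, $\Gamma_n\equiv0$ on $K_1$,
$h(\xi)=\max\{1-|\xi|,0\}$ and
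\[
\Psi_0(t,\xi)=h(\xi-Z),\qquad
\Psi_n(t,\xi)=h(\xi-Z)+\frac{h(\xi)}{n+1}\quad(n\ge1),
\]
with $Z$ standard normal. Then $\Psi_n\to\Psi_0$ uniformly, and every maximizer
of $\Psi_n$ has $|\xi-Z|\le1$, so Theorem \ref{t2} applies. Yet for any $C\ge1$
and $n\ge1$ we have $\sargmax(\Psi_n|_B)=(-1,0)$ on the event $\{|Z|>C+1\}$,
whereas $\sargmax(\Psi_0|_B)=(-1,0)$ only if $Z=0$. Thus the truncated
maximizers do not converge weakly to those of $\Psi_0|_B$. Our proof is not
affected, because it applies Theorem \ref{t1} only on the event
$\{\phi_0\in U\}$.

\section{Applications}\label{s5}

\subsection{Compound Poisson limits}

The limits that arise in the regression and Cox models of \citet{ss} have the
form
\[
\Psi_0(t,\xi)=Q(t)+\xi\cdot W-\tfrac12\,\xi\cdot\Sigma\xi,
\qquad (t,\xi)\in\mathbb{R}\times\mathbb{R}^{d-1},
\]
where $Q$ is a two-sided compound Poisson process, $W$ is a random vector and
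$\Sigma$ is positive definite. Let $\Gamma_0$ count the jumps of $Q$. Suppose
that the two sides of $Q$ are independent and that, moving away from zero, the
jumps on each side have a continuous law with negative mean. Almost surely, the
heights of $Q$ on different stretches are then distinct and tend to $-\infty$ in
both directions. So $Q$ is largest on exactly one stretch $I$, which is bounded,
and $(I,\Sigma^{-1}W)$ is the only peak. Under (i) and (ii), Theorem \ref{t2}
gives
\[
\phi(\Psi_n)\rightsquigarrow\big((\inf I,\Sigma^{-1}W),\,(\sup I,\Sigma^{-1}W)\big).
\]

\subsection{Several change-points}

In models with $p$ change-points, such as those of \citet{ghh}, the objective
function is piecewise constant in $p$ coordinates. To cover them, let
$K_1=J_1\times\cdots\times J_p$ be a product of closed intervals and let
$\gamma=(\gamma^1,\ldots,\gamma^p)$, with each $\gamma^i:J_i\to\mathbb{Z}$
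c\`adl\`ag. A stretch of $\gamma$ now means a product of stretches of the
$\gamma^i$, and step pairs and peaks are as in Definition \ref{d1}.

\begin{thm}\label{t3}
Theorems \ref{t1} and \ref{t2} hold for these step pairs, with
$\mathcal{D}_{K_1}$ and $\mathcal{D}_{B_1}$ replaced by the products of the
Skorohod spaces of the $p$ sides of $K_1$ and $B_1$.
\end{thm}

\begin{proof}
The quadrant limits at $(t,\xi)$ are still the numbers $V_I(\xi)$ with
$t\in\overline{I}$, so (\ref{seg}) holds. Read $\inf I$ and $\sup I$ as the lower
and upper corners of the box $\overline{I}$; these are its first and last points
in the lexicographic order. In the proof of Theorem \ref{t1}, take
$\mu_n=(\mu_n^1,\ldots,\mu_n^p)$ with $\gamma_n^i=\gamma_0^i\circ\mu_n^i$, let
$t$ be the center of $I$, and check that $\mu_n(t),\tau_n(t)\in I$ one
coordinate at a time. The rest of that proof, and the proofs of Lemma \ref{l1}
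and Theorem \ref{t2}, are unchanged.
\end{proof}

\end{document}
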